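# Independent Policy Gradient Methods Are Computationally Universal in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that two agents who run policy gradient methods with equal learning rates in a zero-sum stochastic game can carry out any space-bounded computation, and that deciding whether they converge to a Nash equilibrium is PSPACE-hard. This holds for REINFORCE with decreasing learning rates and for the extragradient method with any sufficiently small constant learning rate. An approximate version holds for every method whose small steps stay close to the gradient. The hard games have two actions per player, any prescribed discount factor, nearly action-independent transitions, and equilibria known in closed form. Unconditionally, extragradient can fail to converge even after averaging, and when it converges it can need exponentially many iterations. To our knowledge, earlier universality results for learning in games all required games that are not zero-sum.

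## 1 Introduction

The simplest way to train competing agents is to give each of them a single-agent reinforcement learning algorithm and let them play. In zero-sum matrix games the outcome is well understood. Gradient descent-ascent may circle the equilibrium, but its averaged iterates converge under decreasing learning rates, and the extragradient method converges in the last iterate (Korpelevich, 1976).

Daskalakis, Foster and Golowich (2020) asked when independent policy gradient learners converge in the zero-sum *stochastic* games of Shapley (1953). They showed that the value of such a game is gradient dominated for both players. From this they deduced that a player who learns much more slowly than the opponent approaches a minimax policy. For equal learning rates, their experiments suggested that extragradient converges in general stochastic games. Later guarantees rely on additional structure in the game, or on additional components in the algorithm, such as a separately updated critic. One could still hope for a usable description of the games in which the unmodified methods work.

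In this paper we show that no efficiently checkable description exists unless P = PSPACE. Given a space-bounded computation, we build a game in which the learners, starting from uniform policies, execute it step by step. They converge if and only if it halts. Solving these games is trivial, and their distribution mismatch coefficients are arbitrarily close to one, so the difficulty lies entirely in the learning dynamics.

Technically, the result follows from a more general embedding theorem. Gradient descent-ascent on an *arbitrary* quadratic min-max problem over a cube appears as the slow motion of policy gradient in some stochastic game. Gradient dominance holds at every iterate, but it is lost once the dynamics are averaged over a fast oscillation.

## 2 Preliminaries

A zero-sum stochastic game has finitely many states, an initial distribution $\rho$, rewards in $[-1,1]$, and transition probabilities $P(s'\mid s,a_1,a_2)$. Player 1 minimizes the total reward and player 2 maximizes it. In our games both action sets are $\{\pm1\}$, and play stops after each step with probability exactly $\zeta$. Equivalently, the discount factor is $1-\zeta$. We fix an arbitrary rational $\zeta\in(0,1)$.

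**Minimax value.** For stationary policies $\pi_1,\pi_2$, let $V_s$ be the expected total reward from state $s$, and let $V_\rho=\sum_s\rho(s)V_s$. The quantity
$$\mathrm{Gap}(\pi_1,\pi_2)=\max_{\pi_2'}V_\rho(\pi_1,\pi_2')-\min_{\pi_1'}V_\rho(\pi_1',\pi_2)$$
vanishes exactly at Nash equilibria.

**Visitation distributions.** Call a game *$\alpha$-flat* if:

- rewards vanish outside a single state, the *hub*;
- at every other state, at most one player's action has any effect;
- every $P(s'\mid s,a_1,a_2)$ is within a factor $1\pm\alpha$ of $(1-\zeta)\rho(s')$.

In such a game, the state visitation distribution of every policy pair is at most $(1+\alpha)\rho$. In particular, the minimax mismatch coefficient of Daskalakis et al. is at most $1+\alpha$.

**Additional notation.** Norms are Euclidean, and $\mathcal P$ denotes Euclidean projection. A Lipschitz path $\xi$ in a box solves $\dot\xi=V$ *with reflection* if, for almost every time, $\dot\xi_j=V_j$, except that $\dot\xi_j=0$ when $\xi_j$ is at an endpoint and $V_j$ points outward. For Lipschitz fields with bounded forcing, solutions exist and are unique (Brezis, 1973). Any two reflected paths satisfy
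$$\tfrac{d}{dt}\tfrac12\|\xi-\xi'\|^2\le\langle\xi-\xi',V-V'\rangle,\tag{1}$$
so Grönwall's inequality applies as usual.

## 3 Independent Learning

**Learning protocol.** We use the $\varepsilon$-greedy direct parameterization, for a fixed rational $\varepsilon\in[0,1/2]$. Each player stores a distribution $\theta_s$ for each state and plays $\pi(a\mid s)=(1-\varepsilon)\theta_{s,a}+\varepsilon/2$. We call $\theta_{s,+1}-\theta_{s,-1}\in[-1,1]$ that player's *coordinate* at $s$.

Let $\theta$ collect both players' parameters, and let $G=(-\nabla_1V_\rho,\nabla_2V_\rho)$, with gradients taken along the simplices. We study the updates
$$\theta^{(i+1)}=\mathcal P\big(\theta^{(i)}+\eta_i(G(\theta^{(i)})+e_i)\big).\tag{2}$$
A run is *$\gamma$-admissible* if its learning rates are deterministic, $0<\eta_i\le\gamma$, $\sum_i\eta_i=\infty$, and it is of one of the following kinds.

- **Extragradient (EG).** The rate $\eta_i=\eta$ is constant, and $G(\theta^{(i)})+e_i=G\big(\mathcal P(\theta^{(i)}+\eta G(\theta^{(i)}))\big)$. The run *succeeds* if $\theta^{(i)}$ converges to a Nash equilibrium.
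- **Stochastic gradient (SG).** We have $\sum_i\eta_i^2\le\gamma^2$. Gradients are exact or, when $\varepsilon>0$, are REINFORCE estimates (Williams, 1992) from one episode. The run *succeeds* if $\mathrm{Gap}(\theta^{(i)})\to0$.
- **Inexact gradient (IG).** The errors are arbitrary subject to $\|e_i\|\le\sqrt\gamma$. The run stops, and *succeeds*, once the gap is at most a prescribed accuracy $\alpha$.

For small $\gamma$, the last class includes constant-rate gradient descent-ascent and its optimistic and alternating variants.

**Our question.** *Can one tell from the description of a zero-sum stochastic game whether these methods succeed?*

**Challenges.** The usual ways of storing information in a dynamical system are unavailable here. Gradient dominance makes every rest point a Nash equilibrium, so there are no spurious local optima to serve as memory. A policy coordinate affects the value only when its own gradient is nonzero, so reading it also moves it. Finally, any oscillation that sustains a computation must withstand the damping of extragradient, and must then stop when the computation halts.

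## 4 Main Result

We describe computations by *threshold networks*. These are maps $\Phi:\{0,1\}^n\to\{0,1\}^n$ of the form
$$\Phi(q)_j=\mathbb 1\{(\Omega q+\vartheta)_j>0\}.$$
Here $\Omega$ has entries in $\{0,\pm1\}$, with at most two nonzero entries in each row and column, and $\vartheta_j\in\{\pm\frac12,\pm\frac32\}$. The *halting time* $H\in\{1,2,\dots,\infty\}$ is the least $k$ with $\Phi^k(0)_1=1$.

**Theorem 1.** *Given a threshold network on $n$ bits and $\alpha\in(0,1/200]$, one can construct in time $\mathrm{poly}(n,1/\alpha)$ an $\alpha$-flat game with $16n+11$ states and a number $\gamma\ge1/\mathrm{poly}(n,1/\alpha)$ with the following property. Every $\gamma$-admissible run from the uniform policies satisfies the statements below (with probability at least $1-\alpha$ for REINFORCE).*

1. *There are $n$ fixed states and iterations $i_1<i_2<\cdots$ such that, for $1\le k<H$, the max-player's more likely actions at these states at iteration $i_k$ encode $\Phi^k(0)$.*
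2. *If $H<\infty$, the run succeeds, but $\mathrm{Gap}(\theta^{(i)})\ge1/100$ for all $i\le H$.*
3. *If $H=\infty$, then $\mathrm{Gap}(\theta^{(i)})\ge1/100$ for all $i$. Moreover, the averages $\bar\theta^{(i)}=\sum_{l\le i}\eta_l\theta^{(l)}/\sum_{l\le i}\eta_l$ satisfy $\liminf_i\mathrm{Gap}(\bar\theta^{(i)})\ge\gamma$.*

**Corollary 1.** *Consider $\frac1{200}$-flat games and runs from the uniform policies.*

1. *Given a game and learning rates, it is PSPACE-hard to decide whether EG succeeds. For REINFORCE, it is PSPACE-hard to distinguish success probability at least $0.99$ from success probability at most $0.01$.*
2. *Given a game and $\gamma$, it is PSPACE-complete to distinguish the case where all IG runs with $\eta_i=\gamma$ reach gap at most $1/200$ from the case where all keep gap at least $1/100$.*
3. *There are games with $S$ states on which EG converges for every $\eta\le1/\mathrm{poly}(S)$, but has gap at least $1/100$ for the first $2^{\Omega(S)}$ iterations.*

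Several features deserve comment.

- One game serves for all three kinds of run and all admissible learning rates. The computation never accumulates error, even under adversarial perturbations of inverse-polynomial size.
- Averaging does not restore convergence, although it does in matrix games.
- A fixed separation of timescales does not help. With exact gradients, making $k$ copies of each of a player's actions multiplies that player's effective learning rate by $k$. The conclusions for EG and exact SG therefore persist at any integer ratio $k$ of learning rates, with $2k$ actions for the slower player.
- The theorem concerns the direct parameterization and small learning rates. Part 2 asserts convergence from the uniform policies, and not from every initialization.

**Overview of techniques.** At the hub, the players play a variant of matching pennies. Their centered coordinates $(x,y)$ rotate about the equilibrium, at radius $r$. The coordinates $z$ at the other states enter through a value of the form
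$$\frac{m(z)\,xy}{1-a(z)x-b(z)y-c(z)xy}.$$
The largest force on $z$ is proportional to $xy$ and cancels over a rotation. The smaller force $x^2y^2\nabla c$ does not cancel. Thus $z$ slowly performs gradient descent-ascent on $c$, which we can design.

The small oscillations of $z$ also feed energy into the rotation or drain it, according to the sign of an inner product between $\nabla a$ and $\nabla b$. We put this sign under the control of a single coordinate, the *brake*.

To state the embedding, let $g(\xi)=\frac12\xi^\top C\xi+\lambda^\top\xi$ on $[-1,1]^N$, with $C$ symmetric and all coefficients rational and bounded by $L\ge1$. Give coordinate $j$ to the max-player if $\sigma_j=1$ and to the min-player if $\sigma_j=-1$. Put $F=\mathrm{diag}(\sigma)\nabla g$. A *$\beta$-solution* is a path $(u,v):[0,\infty)\to[-1,1]^{2N}$ that solves, with reflection,
$$\dot u=F(v)+e(t),\qquad\dot v=F(u)+e'(t),\qquad\|(e,e')\|\le\beta.\tag{3}$$
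We call $u_j$ and $v_j$ *twins*. When $u=v$ and there is no forcing, (3) is gradient descent-ascent on $g$. Coordinate $N$ is the brake.

**Theorem 2.** *Given $g$, $\sigma$ and $\alpha,\beta\in(0,1/200]$, one can construct in polynomial time an $\alpha$-flat game with $2N+3$ states and a number $\gamma\ge1/\mathrm{poly}(N,L,1/\alpha,1/\beta)$ with the following property. The game has policy coordinates $u_j,v_j$ belonging to the player specified by $\sigma_j$.*

*Consider a $\gamma$-admissible run whose initial policies are uniform at the hub. Then (with probability at least $1-\alpha$ for REINFORCE) there are times $0=\tau_0\le\tau_1\le\cdots$, with increments at most $\beta$, and a $\beta$-solution $(\tilde u,\tilde v)$ starting at $(u^{(0)},v^{(0)})$, such that*
$$\|(u^{(i)},v^{(i)})-(\tilde u,\tilde v)(\tau_i)\|\le\beta\quad\text{for all }i.$$
*Furthermore:*

- *(i) If $\{t\le\tau_i:\tilde v_N(t)>-1\}$ has measure at most $1/\beta$, then $\mathrm{Gap}(\theta^{(i)})\ge1/100$.*
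- *(ii) If the gap is always at least $1/100$, then $\tau_i\to\infty$.*
- *(iii) If $\tilde v_N=1$ on $[\tau_i,\infty)$ for some $i$, then the run succeeds.*
- *(iv) If the gap is always at least $1/100$ and eventually $\tilde v_N=-1$, then $\liminf_i\mathrm{Gap}(\bar\theta^{(i)})\ge\gamma$.*

To obtain Theorem 1, we choose $g$ to contain a clock and four layers of bistable memory. The couplings come from a single objective, so the memory pushes back on the clock. We cancel this force by giving each player a copy of the memory. Projection resets stored bits exactly, which is why errors do not accumulate. Appendix A gives this construction, and Appendix B proves Theorem 2.

## 5 Discussion

### 5.1 What the Iterates Can Do

Theorem 1 disproves the last-iterate convergence of extragradient in multi-state games that was suggested by the experiments of Daskalakis et al. It does not address their question about single-state ratio games. The embedding also shows that, over finite horizons, policy trajectories can have any shape.

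**Proposition 1.** *Let $\mathcal V$ be a Lipschitz vector field on $[-1,1]^d$, let $T>0$, and let $\alpha\in(0,1/200]$. There are an $\alpha$-flat game, $d$ coordinates of the max-player, and $\gamma>0$ with the following property. For each reflected solution of $\dot\xi=\mathcal V(\xi)$, there are initial policies from which every $\gamma$-admissible run tracks it (with probability at least $1-\alpha$ for REINFORCE). That is, for times $0=\tau_0\le\tau_1\le\cdots$ tending to infinity with increments at most $\alpha$, these coordinates at iteration $i$ are within $\alpha$ of $\xi(\tau_i)$ whenever $\tau_i\le T$.*

Our computations use finitely many bits, which makes them tolerant of noise. Exact dynamics might do more.

**Open Problem 1.** *Is convergence of exact extragradient in zero-sum stochastic games undecidable?*

### 5.2 Related Work

**Stochastic games.** Condon (1993) showed that natural simultaneous versions of policy iteration can cycle. Wei et al. (2021), Cen et al. (2023) and Cai et al. (2023) obtain last-iterate convergence using separately updated value estimates; see also Zhang (2026) for bandit feedback. Anagnostides et al. (2024) prove guarantees for a rescaled optimistic policy gradient method when one player controls the transitions. Giannou et al. (2022) prove local convergence near suitable equilibria. Theorem 1 shows that a general global guarantee requires some such restriction or modification.

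**Universality and minimax optimization.** The closest results are those of Andrade, Frongillo and Piliouras (2021, 2023). They show that replicator dynamics in general matrix games approximate arbitrary flows and are Turing complete. Their undecidability conclusion is stronger than PSPACE-hardness, but it concerns exact continuous-time dynamics without the zero-sum restriction.

Chatziafratis et al. (2019) encode polynomial-space computations in online gradient descent through a designed sequence of examples. Fearnley and Savani (2016) prove PSPACE-completeness for questions about the path of strategy improvement, an algorithm that always terminates. For general nonconvex-nonconcave objectives, Hsieh et al. (2021) exhibit spurious attractors, and Anagnostides et al. (2025) give PPAD-based barriers for symmetric dynamics. The proof of Proposition 1 uses the familiar invariant diagonal of an antisymmetric objective, as the latter work does.

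**Techniques.** Our corrected variables come from classical averaging theory (Sanders et al., 2007). Simulation of directed networks by clocked symmetric ones appears in Šíma and Orponen (2003). The four-phase schedule follows the clocking of quantum-dot cellular automata (Lent and Tougaw, 1997).

### 5.3 Future Directions

It would be useful to know whether the same hardness holds for softmax and natural policy gradient methods, or for turn-based games. Our construction uses Euclidean projection and one simultaneous-move state. Another question is the complexity of deciding convergence from *every* initialization.

## A Proofs from Section 4

### A.1 The Clock

Write $Z=A+\mathrm iB$ for a point of $[-1,1]^2$. Put $(s_0,s_1,s_2,s_3)=(A,B,-A,-B)$, with indices modulo 4, so that $s_k+\mathrm is_{k+1}=\mathrm i^{-k}Z$.

**Lemma 1.** *There are absolute constants $B_0\in\mathbb Q$ and $T,\beta_0>0$ such that every reflected solution of*
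$$\dot Z=(\tfrac12+\mathrm i)(Z+\mathrm iB_0)+e(t),\qquad Z(0)=0,\qquad|e|\le\beta_0,\tag{4}$$
*admits times $0=t_1<t_2<\cdots$, with $t_2\ge1$ and $\frac14\le t_{k+1}-t_k\le T$, satisfying:*

- *$|Z|\le1/400$ on $[0,1]$, and $|A|\le0.95$ on $[0,t_2]$;*
- *for $k\ge2$, we have $s_k\ge0$ and $|s_{k+1}|\le0.95$ on $[t_k,t_{k+1}]$, and $s_k=1$ on a subinterval of length $1/4$.*

We call $[t_k,t_{k+1}]$ *phase $k$*.

**Proof.** First take $B_0=0$ and $e=0$, so that the velocity is $(A/2-B,\;A+B/2)$. Starting from $Z=1$, the path slides up the right edge to $1+\mathrm i/2$. It then follows $(1+\mathrm i/2)e^{(1/2+\mathrm i)t}$, with $A$ decreasing and $B$ increasing. It crosses the diagonal at
$$A=B=\sqrt{5/8}\;e^{\frac12\arctan(1/3)}<0.93.$$
Since $|Z|>1$, it reaches the top edge at some $A>0$, and then slides to $\mathrm i$. By symmetry this gives a periodic orbit. On the arc where $s_k\ge|s_{k+1}|$, the coordinate $s_{k+1}$ increases, so $|s_{k+1}|<0.93$ there. Also $s_k\ge1/\sqrt2$ on that arc.

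Now treat both $B_0$ and $e$ as forcing. By (1), a path that starts sufficiently near $\mathrm i^{k-1}$, under sufficiently small forcing, stays as close as we wish to the periodic orbit for two quarter-turns. On the last stretch before $\mathrm i^k$, the outward velocity $s_{k-1}+s_k/2$ is bounded below by a positive constant. The path therefore lands on the edge $s_k=1$ and passes *exactly* through $\mathrm i^k$. The argument then restarts with no initial error.

For time $1/4$ after this passage we have $0\le s_{k+1}\le0.4$. The velocity of $s_k$ thus still points outward, and $s_k=1$. Define $t_k$ by adding, to the starting time near $\mathrm i^{k-1}$, the time that the periodic orbit takes from an axis to the next diagonal. This gives all the claims about phases $k\ge2$.

It remains to reach a neighborhood of $\mathrm i$. Take $B_0=e^{-\pi j}$ for a large integer $j$, with no forcing. For $0\le t\le2\pi j$, the solution from zero is
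$$Z=e^{-s/2}(\sin s+\mathrm i\cos s)-\mathrm iB_0,\qquad s=2\pi j-t.$$
It stays inside the square, has $|A|<0.6$, and ends within $B_0$ of $\mathrm i$. For large $j$ it has $|Z|\le1/800$ on $[0,1]$. Fix such a $j$. By (1), the required conclusions survive replacing $B_0$ by a nearby rational and allowing sufficiently small forcing. ∎

### A.2 The Memory

Let $q=(q^0,q^1,q^2,q^3,\kappa)\in[0,1]^{4n+1}$ consist of four *layers* of $n$ bits and a brake $\kappa$. Its cube coordinates are $2q-1$. Define the inputs
$$I^0=\Omega q^3+\vartheta+q^1,\quad I^1=q^0-\tfrac12+q^2,\quad I^2=q^1-\tfrac12+q^3,\quad I^3=q^2-\tfrac12+\Omega^\top q^0.$$
With $M=400$, define an affine field $J$ by
$$J_{q^\ell_j}=1000\big[(2M-12)q^\ell_j+M(s_\ell-1)+I^\ell_j\big]+30\kappa\,\mathbb 1\{\ell=0,j=1\},$$
$$J_\kappa=10(3\kappa-2+3q^0_1).$$
The Jacobian of $J$ in $q$ is symmetric, and its absolute row sums are bounded by an absolute constant. Hence $4J=\nabla_qg_1$ for a quadratic $g_1(A,B,q)$ that vanishes at $q=0$.

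Take a second copy $\bar q$ of $q$ and set
$$g=\tfrac14A^2-A(B+B_0)-\tfrac14(B+B_0)^2+g_1(A,B,q)-g_1(A,B,\bar q).$$
Give $A,q$ to the max-player and $B,\bar q$ to the min-player. There are $N=8n+4$ coordinates, ordered so that the last is a copy of the brake.

Under $F$, the velocities of $q$ and $\bar q$ are $J(A,B,q)$ and $J(A,B,\bar q)$. The velocity of $Z$ is the unforced field in (4), plus a linear function of $q-\bar q$ whose operator norm is at most a constant times $\sqrt n$.

**Lemma 2.** *Let $\beta=c_0/n$ for a sufficiently small absolute constant $c_0$. Every $\beta$-solution starting at the center of the cube admits times $0=t_1<t_2<\cdots$, with increments in $[\frac14,T]$, such that:*

- *for $1\le k<H$, both twins of $q^0$ equal $\Phi^k(0)$ throughout phase $4k+1$;*
- *$v_N=-1$ on $[1,t_{4H}]$, or on $[1,\infty)$ if $H=\infty$;*
- *if $H<\infty$, then $v_N=1$ on $[t_{4H+1},\infty)$.*

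**Proof.** *The force on the clock.* Let $\Delta(t)$ be the distance between the pair of twins of $q$ and the pair of twins of $\bar q$. Up to forcing, these pairs solve the same equation, driven by the same clock values. Its Lipschitz constant is absolute. By (1), there is an absolute constant $C_0$ such that
$$\Delta(t)=0\quad\Longrightarrow\quad\Delta\le C_0\beta\ \text{ on }[t,t+T].\tag{5}$$
Let $t^*$ be the first time at which $\Delta=2C_0\beta$, or $\infty$ if there is none. We argue up to time $t^*$, and show at the end that this suffices.

Each of the clock twins $Z^u,Z^v$ moves with the field (4) evaluated at the other twin, with forcing at most $\beta_1=C_1\sqrt n\beta$ for an absolute constant $C_1$. By (1),
$$\tfrac{d}{dt}\tfrac12|Z^u-Z^v|^2\le-\tfrac12|Z^u-Z^v|^2+2\beta_1|Z^u-Z^v|.$$
Thus $|Z^u-Z^v|\le4\beta_1$, and $Z^u$ solves (4) with forcing at most $6\beta_1\le\beta_0$. Continue it without forcing after $t^*$ and apply Lemma 1. From now on, $s_\ell$ refers to $Z^u$.

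*The forces on a bit.* The velocity of either twin of a bit in layer $\ell$ is $1000\Psi$, where
$$\Psi=(2M-12)q+M(s_\ell-1)+I+\mathrm{err}.$$
Here $q$ is the value of the other twin, and $I$ is that twin's input. We have $|I|\le9/2$. The error collects the brake term, the difference between the clock twins, and the forcing, so $|\mathrm{err}|\le1/4$. Substitution gives:

| Condition | Consequence |
|---|---|
| $q=0$, and $s_\ell\le0.95$ or $I\le-1/2$ | $\Psi\le-1/4$ |
| $q=1$ and $s_\ell\ge-0.95$ | $\Psi\ge1/4$ |
| $s_\ell=1$ and $I\ge1/2$ | $\Psi\ge1/4$ |
| $s_\ell=-1$ | $\Psi\le-1/4$ |
| $q\le1/2$ and $s_\ell\le1/400$ | $\Psi\le-1/4$ |

These inequalities have a uniform margin. Coordinates at endpoints therefore remain exactly there for as long as the table makes their velocities point outward.

*Phase 1.* All bits start at $1/2$. By the last row, they decrease to zero by time $1/500$. They stay at zero through phase 1 by the first row, since $s_0\le0.95$ and the other layers have input $-1/2$.

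Until time $1/500$ the brake has velocity at most $26$, so its twins stay below $0.56$. Afterwards their velocities are at most $-3$, so they reach zero before time 1. They remain at zero while both twins of $q^0_1$ are zero.

*Later phases.* We claim that at the start of phase $k\ge2$, in all four copies of the memory, layers $k$ and $k+1$ are zero, layer $k+2$ holds a Boolean vector common to the copies, and layer $k-1$ holds $\Phi^{\lfloor(k-1)/4\rfloor}(0)$. This is true for $k=2$. During phase $k$:

- Layers $k-1$ and $k+1$ do not move, by the first two rows.
- Layer $k+2$ is reset within time $1/250$ once $s_k=1$, by the fourth row. It remains zero because $s_{k+2}\le0$.
- The inputs to layer $k$ are constant half-integers, since layer $k+1$ is zero. Bits with negative input stay at zero. Bits with positive input reach one within time $1/250$ once $s_k=1$, and remain there because $s_k\ge0$.

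Here "once $s_k=1$" refers to the subinterval of length $1/4$ in Lemma 1. Layer $k$ thus receives $\Phi$ applied to the preceding layer if $4\mid k$, and a copy of that layer otherwise. This proves the claim by induction.

*Halting.* The bit $q^0_1$ is zero from time $1/500$ until phase $4H$. In that phase it reaches one, after which the brake has velocity at least $9$. Since $1/250+1/9<1/4$, both brake twins reach one before the phase ends. From then on their velocities point outward whatever the other coordinates do.

Finally, we have shown that $\Delta(t_k)=0$ for every $k\le4H$ with $t_k\le t^*$. By (5), $t^*$ lies in none of the first $4H$ phases, and $t^*=\infty$ if $H=\infty$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Apply Theorem 2 to the quadratic above, with $\beta$ as in Lemma 2 and $1/\beta\ge T+1$. The game has $2N+3=16n+11$ states.

If $H=\infty$, Lemma 2 and parts (i), (ii) and (iv) give statement 3, and show that $\tau_i\to\infty$.

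If $H<\infty$, part (i) keeps the gap at least $1/100$ while $\tau_i\le t_{4H+1}$. The run cannot stop during this period, and by (ii) the period ends. Part (iii) then gives success. Since $\tau_i\le i$ and $t_{4H+1}\ge H$, statement 2 follows.

For $k<H$, phase $4k+1$ has length at least $1/4$, so it contains some $\tau_i$. At that iteration, the signs of the coordinates representing $q^0$ encode $\Phi^k(0)$. This is statement 1. ∎

**Proof of Corollary 1.** Fix a linear-space Turing machine for a PSPACE-complete language. Let it signal acceptance in one designated bit of its configuration, and loop on rejection. One step is computed by a circuit of linear size and constant depth. We may take the circuit to be leveled, with AND, OR, NOT and copy gates of fan-in and fan-out at most two.

Identify outputs with inputs and update all gates simultaneously. Initialize the input level with the initial configuration, and each intermediate level with its value on that configuration. The input level then runs through the machine's configurations in order. Complementing the variables that start at one gives a threshold network started at zero. It halts exactly when the machine accepts.

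Theorem 1 now gives the hardness claims, taking $\eta_i=\gamma/(2i+2)$ for SG. A machine that counts in binary and accepts on overflow has $H=2^{\Omega(n)}$, which gives statement 3.

For membership in statement 2, round each point before projection to a rational grid, with error at most $\gamma^{3/2}$. This defines a deterministic IG run on at most exponentially many points, each of polynomial description length. Gradients and gaps are computable in polynomial time, by linear algebra and linear programming. The run can therefore be simulated in polynomial space until it stops or must have repeated. ∎

## B Embedding Quadratic Min-Max Problems

This appendix proves Theorem 2. We choose a small $\iota\le\beta/2$, then a much smaller $\delta$, and set $\gamma=\delta^{10}$. Both $\iota$ and $\delta$ are inverse polynomial in $N,L,1/\alpha,1/\beta$. The notation $O(\cdot)$ hides polynomials in these four quantities that are independent of $\delta$. Their coefficients may depend on $\zeta$ and $\varepsilon$.

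### B.1 The Game

The states are the hub $0$, a null state $\varnothing$, and $2N+1$ *cells* named $u_1,\dots,u_N,v_1,\dots,v_N,p$. The max-player owns $p$, and $\sigma_j$ specifies the owner of $u_j$ and $v_j$. Let $\Sigma$ be the diagonal matrix of these $2N+1$ signs. Set $\rho(0)=1/2$ and $\rho(\varnothing)=1/4$, and divide the remaining mass equally among the cells.

At the hub, put
$$X=\frac{a_1}{1-\varepsilon}+\frac14,\qquad Y=\frac{a_2}{1-\varepsilon}.$$
The reward there is $XY/5$. At a cell, let $Z$ be the owner's action divided by $1-\varepsilon$. The transitions are
$$P(\cdot\mid s,a_1,a_2)=(1-\zeta)\rho+\sum_{s'\ne\varnothing}K_{s,s'}(\mathbf 1_{s'}-\mathbf 1_\varnothing),$$
where the nonzero coefficients are
$$K_{u_j,0}=K_{p,0}=\delta^2Z,$$
$$K_{v_j,u_l}=\iota C_{jl}Z,\qquad K_{v_j,0}=\iota\delta^2\lambda_jZ,\qquad K_{v_N,p}=\iota^2Z,$$
$$K_{0,p}=\iota X,\qquad K_{0,u_j}=\delta\lambda_jXY,\qquad K_{0,v_j}=(\delta/\iota)XY+\iota Y\,\mathbb 1\{j=N\}.$$
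Choose $\iota$ so that, whenever $\delta\le\iota^2$, each row of $K$ has absolute sum at most $\alpha(1-\zeta)\min_s\rho(s)$. The transitions are then valid, and the game is $\alpha$-flat.

Let $x,y$ be the means of $X,Y$. Let $z=(u,v,p)$ collect the means of $Z$ at the cells, which are exactly the owners' coordinates. The point $w=(x,y,z)$ ranges over the box $[-\frac34,\frac54]\times[-1,1]^{2N+2}$. Put $r=\sqrt{x^2+y^2}$. Initially $r=1/4$.

**Lemma 3.** *We have $V_\rho=f/(10\zeta)$, where $f=m\,xy/D$ and $D=1-ax-by-cxy$. Here*
$$a=\iota\delta^2p,\qquad b=\iota^2\delta^2v_N\big((Cu+\lambda)_N+\iota p\big),\qquad c=\delta^3\big(v^\top Cu+\lambda^\top(u+v)+\iota pv_N\big),$$
*and $m-1$ is $\delta^2$ times a quadratic polynomial in $z$ with coefficients $O(1)$. Moreover,*
$$r/15\le\mathrm{Gap}\le r/\zeta.\tag{6}$$

**Proof.** Put $W_s=V_s-V_\varnothing$. The Bellman equations give $V_\varnothing=(1-\zeta)V_\rho$ and
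$$W_s=\mathbb E[\text{reward at }s]+\sum_{s'}\mathbb E[K_{s,s'}]W_{s'}.$$
Hence
$$W_{u_j}=\delta^2u_jW_0,\qquad W_p=\delta^2pW_0,\qquad W_{v_j}=\iota\delta^2v_j\big((Cu+\lambda)_j+\iota p\,\mathbb 1\{j=N\}\big)W_0.$$
Substituting into the hub equation gives $W_0=xy/5+(ax+by+cxy)W_0$. The formula follows from $\zeta V_\rho=\sum_s\rho(s)W_s$.

This calculation holds for all stationary policies, including those outside the $\varepsilon$-greedy class. For these, $|x|\le9/4$ and all other means lie in $[-2,2]$, so $f=xy(1+O(\delta^2))$. That gives the upper bound in (6). The deviations $y=\pm1$ and $x=\pm3/4$ give the lower bound. ∎

Coordinates of a player whose action has no effect do not enter $f$, and we omit them. In the variables $w$, update (2) is projected gradient descent-ascent on $f$ with rate $\eta_i/(5\zeta)$. We absorb constant factors into $\eta_i$ and $e_i$, and now write $G=(-\partial_xf,\partial_yf,\Sigma\nabla_zf)$.

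Set $\mu=\log m$ and $\omega=m/D^2=1+O(\delta^2)$. Differentiation gives $G=\omega\hat G$, where
$$\hat G_x=-y+by^2,\qquad\hat G_y=x-ax^2,\qquad\hat G_z=xy\,\Sigma\big(D\nabla\mu+x\nabla a+y\nabla b+xy\nabla c\big).\tag{7}$$
The field that $z$ will follow is
$$\mathbf F(z)=\delta^{-3}\Sigma\nabla c=\big(F(v),\ F(u)+\sigma_N\iota p\,\mathbf 1_N,\ \iota v_N\big).\tag{8}$$

### B.2 Averaging

Let $\mathcal L=\hat G\cdot\nabla$. Write $\mathcal C(k,d)$ for the polynomials in $(x,y)$ of bounded degree with two properties: all monomials have degree at least $d$, and the coefficients are smooth functions of $z$ that are $O(\delta^k)$, together with their derivatives of any fixed order.

A vector is *inward* at $w$ if it is supported on coordinates that are at endpoints, and points into the box in each of them.

**Lemma 4.** *There are functions $\hat z\in z+\mathcal C(2,2)$, $E\in\frac12r^2+\mathcal C(2,2)$ and $U\in\frac12\|w\|^2+\mathcal C(2,2)$, and a function $\varphi$ that is $O(1)$ along with its first two derivatives, such that*
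$$\mathcal L\hat z=\tfrac18\delta^3r^4\big(\mathbf F(z)+O(\delta)\big),\qquad\mathcal LE=-\tfrac1{24}\iota^4\delta^4v_Nr^6+O(\delta^5r^6),$$
$$\mathcal LU=O(\delta^3r^4),\qquad\omega\mathcal L\varphi=x+\tfrac12ar^2+O(\delta^3).$$
*Every inward vector $\nu$ satisfies $\nabla E\cdot\nu\le0$ and $\nabla U\cdot\nu\le-\|\nu\|/2$.*

**Proof.** Let $\langle Q\rangle$ be the average of $Q$ over the circle of radius $r$, with $z$ fixed. Terms of odd degree average to zero, and $\langle x^2y^2\rangle=r^4/8$.

The operator $\mathcal R=-y\partial_x+x\partial_y$ differentiates in the angle. It is invertible on the homogeneous polynomials of each degree that have zero average. So each $Q\in\mathcal C(k,d)$ has a $Q^\sharp\in\mathcal C(k,d)$ with $\mathcal RQ^\sharp=Q-\langle Q\rangle$. By (7), the coefficients of $\mathcal L-\mathcal R$ lie in $\mathcal C(2,2)$. Therefore
$$Q-\langle Q\rangle-\mathcal LQ^\sharp\in\mathcal C(k+2,d+1).\tag{9}$$

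*The slow variables.* Put $Q_1=\hat G_z-\langle\hat G_z\rangle-\mathcal L\hat G_z^\sharp\in\mathcal C(4,3)$ and $\hat z=z-\hat G_z^\sharp-Q_1^\sharp$. Then (9) gives
$$\mathcal L\hat z=\langle\hat G_z\rangle+\langle Q_1\rangle+O(\delta^6r^4).$$
The cubic terms of $Q_1$ average to zero, so $\langle Q_1\rangle=O(\delta^4r^4)$. Also $\langle\hat G_z\rangle=\frac18r^4\Sigma(\nabla c-c\nabla\mu)$. This proves the first formula.

*The energy.* Let $E_0=r^2/2-(ax^3+by^3)/3$. Its derivatives in $x$ and $y$ are $\hat G_y$ and $-\hat G_x$, so the hub's contribution to $\mathcal LE_0$ cancels exactly. Thus
$$Q_2:=\mathcal LE_0=-\tfrac13(x^3\nabla a+y^3\nabla b)\cdot\hat G_z\in\mathcal C(4,5).$$
Its terms have degrees five, six and seven. Up to $\mathcal C(6,6)$, the part of degree six is
$$-\tfrac13xy\,(x^3\nabla a+y^3\nabla b)\cdot\Sigma(x\nabla a+y\nabla b).$$
Now $\langle x^5y\rangle=\langle xy^5\rangle=0$ and $\langle x^4y^2+x^2y^4\rangle=r^6/8$. Since $a$ depends only on $p$, we have $\nabla a\cdot\Sigma\nabla b=\iota^4\delta^4v_N$. By (9), the function $E_1=E_0-Q_2^\sharp$ satisfies
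$$\mathcal LE_1=-\tfrac1{24}\iota^4\delta^4v_Nr^6+O(\delta^6r^6).$$

*The boundary.* Choose $\Gamma=O(1)$ with $|\partial_{z_j}E_1|\le\Gamma\delta^2r^2/4$ for every $j$. Set
$$E=E_1\big(1+\Gamma\delta^2\|\hat z\|^2\big),\qquad U=E+\tfrac12\|\hat z\|^2.$$
The extra factor changes the derivative along $\hat G$ by $O(\delta^5r^6)$. The formulas for $\mathcal LE$ and $\mathcal LU$ follow. At $z_j=\pm1$,
$$z_j\partial_{z_j}E\ge-\tfrac12\Gamma\delta^2r^2+E_1\Gamma\delta^2(2-O(\delta^2))\ge0.$$
At an endpoint of $x$ or $y$, the outward derivative of $E$ is at least $3/4-O(\delta^2)$. The same bound holds for $U$ at an endpoint of any coordinate. This proves both boundary inequalities.

*The mean of $x$.* Take $\varphi=y/m-(ax^2+2bxy)^\sharp$. By (7) and (9),
$$\mathcal L\varphi=x/m-2ax^2-2bxy+\tfrac12ar^2+O(\delta^4).$$
The first three terms equal $xD^2/m+O(\delta^3)=x/\omega+O(\delta^3)$. ∎

### B.3 Discretization, Noise and Projection

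A subscript $i$ now denotes evaluation at iteration $i$. Write
$$w_{i+1}=w_i+\eta_i(G_i+e_i)+\nu_i.$$
The projection term $\nu_i$ is inward at $w_{i+1}$, and $\|\nu_i\|\le\eta_i\|G_i+e_i\|$. Define the slow time by
$$h_i=\tfrac18\eta_i\omega_i\delta^3r_i^4,\qquad\tau_i=\sum_{l<i}h_l.$$
For a smooth function $\psi$, define $d_i(\psi)$ by
$$\psi_{i+1}-\psi_i=\eta_i\omega_i(\mathcal L\psi)_i+\nabla\psi(w_{i+1})\cdot\nu_i+d_i(\psi).\tag{10}$$
Taylor's theorem gives
$$d_i(\psi)=\eta_i\nabla\psi(w_i)\cdot e_i+O\big(\|\nabla^2\psi\|_\infty\,\eta_i^2\|G_i+e_i\|^2\big).\tag{11}$$
We bound these terms for the functions of Lemma 4, in three cases.

**Coarse steps.** Call every step of an IG run coarse, and also every step of an EG run with $r_i\ge1/10$. On these steps $\|e_i\|=O(\sqrt\gamma)$. Also $r_i\ge\alpha\zeta$, by (6) and the stopping rule. Hence
$$d_i(\psi)=O(\sqrt\gamma\,\eta_i)=O(\delta^2h_ir_i^2).$$

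**SG runs.** The REINFORCE estimate is the episode's total reward times the sum of the player's scores $\nabla\log\pi(a_t\mid s_t)$. It is conditionally unbiased. Its second moment is $O(1)$, because each score has norm at most $2/\varepsilon$ and the episode length is geometric.

The first terms in (11) are therefore martingale differences with total variance $O(\gamma^2)$. The second terms have expected absolute sum $O(\gamma^2)$. Apply the martingale convergence theorem and the inequalities of Doob and Markov. With probability at least $1-\alpha$, every step has length $O(\gamma)$, and each series $\sum_id_i(\psi)$ converges with all partial sums $O(\gamma)$. We work on this event. With exact gradients, these bounds hold deterministically.

**EG steps with $r_i<1/10$.** Neither of the two projections affects $(x,y)$. The field $G-(-y,x,0)$ has size $O(\delta^2r)$ and Jacobian $O(\delta^2)$. Its $z$-component has size $O(\delta^2r^2)$ and Jacobian $O(\delta^2r)$. Consequently,
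$$e_i^{x,y}=-\eta(x_i,y_i)+O(\delta^2\eta r_i),\qquad e_i^z=O(\delta^2\eta r_i^2).$$
Expanding the square gives
$$d_i(r^2/2)=\eta\,(x_i,y_i)\cdot e_i^{x,y}+\tfrac12\eta^2\|G_i^{x,y}+e_i^{x,y}\|^2=\big(-\tfrac12+O(\delta^2)\big)\eta^2r_i^2.$$
For $\psi\in\mathcal C(2,2)$, equation (11) gives $d_i(\psi)=O(\delta^2\eta^2r_i^2)$. Taylor expansion in $z$ alone gives the same bound for $z_j$ and $\|z\|^2$. Thus
$$d_i(\hat z)=O(\delta^2\eta^2r_i^2),\qquad\max\{d_i(E),d_i(U)\}\le-\eta^2r_i^2/4.\tag{12}$$

**Combining the cases.** Put $\tilde d_i=0$ on coarse steps, and $\tilde d_i=d_i$ otherwise. Lemma 4 and (10) give
$$\hat z_{i+1}-\hat z_i=h_i\big(\mathbf F(z_i)+O(\delta)\big)+\nu_i^z+O(\delta^2\|\nu_i\|)+\tilde d_i(\hat z),\tag{13}$$
$$E_{i+1}-E_i=-h_ir_i^2\big(\tfrac13\iota^4\delta\,v_{N,i}+O(\delta^2)\big)+\nabla E(w_{i+1})\cdot\nu_i+\tilde d_i(E),\tag{14}$$
$$U_{i+1}-U_i\le O(h_i)-\tfrac12\|\nu_i\|+\tilde d_i(U).\tag{15}$$

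**Lemma 5.** *Let $i_0<i_1$ and $\Delta\tau=\tau_{i_1}-\tau_{i_0}$. With sums over $i_0\le i<i_1$,*
$$\sum\|\nu_i\|=O(1+\Delta\tau),\qquad z_{i_1}-z_{i_0}=\sum\big(h_i\mathbf F(z_i)+\nu_i^z\big)+O(\delta)(1+\Delta\tau).$$

**Proof.** Sum (15) and use $U=O(1)$. The terms $\tilde d_i(U)$ are nonpositive or have sum $O(\gamma)$, which proves the first bound.

For EG, the same inequality and (12) bound the sum of $\eta^2r_i^2$ over non-coarse steps by $O(1+\Delta\tau)$. In every case, therefore, $\sum\tilde d_i(\hat z)=O(\delta^2)(1+\Delta\tau)$. Now sum (13) and use $\hat z-z=O(\delta^2)$. ∎

### B.4 Proof of Theorem 2

**Tracking.** Set $\tilde z(0)=z_0$, write $\tilde z_i=\tilde z(\tau_i)$, and define
$$\tilde z(t)=\mathcal P\big(\tilde z_i+(t-\tau_i)(\mathbf F(z_i)+z_i-\tilde z_i)\big),\qquad\tau_i\le t\le\tau_{i+1}.$$
This is a reflected path with piecewise constant driving velocity. Let $\varrho=O(\delta)$ be such that the error in the second bound of Lemma 5 is at most $\varrho(1+\Delta\tau)$.

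Fix a coordinate, and let $D_i$ be that coordinate of $z_i-\tilde z_i$. Suppose $D_{i_1}>\varrho$, and let $i_0<i_1$ be the last index with $D_{i_0}\le\varrho$. For $i_0<i\le i_1$, this coordinate of $z_i$ exceeds $-1$, and that of $\tilde z_i$ is below $1$. So on these steps, projection neither raises the former nor lowers the latter. By Lemma 5,
$$D_{i_1}\le D_{i_0}+\varrho+\sum_{i_0\le i<i_1}h_i(\varrho-D_i)\le(1-h_{i_0})D_{i_0}+h_{i_0}\varrho+\varrho\le2\varrho.$$
The lower bound is symmetric. Hence $z_i-\tilde z_i=O(\delta)$ for all $i$.

Since $h_i=O(\gamma)$, the driving velocity of $\tilde z$ is $\mathbf F(\tilde z)+O(\delta)$. By (8) and $\iota\le\beta/2$, its components $(\tilde u,\tilde v)$ form a $\beta$-solution with the required tracking bound. If $\sup_i\tau_i<\infty$, extend this solution without forcing.

**Part (i).** By (6), it suffices to show that $r_i\ge1/5$. Suppose the first index $i_1$ with $r_{i_1}<1/5$ satisfies the measure hypothesis. Let $i_0<i_1$ be the last index with $r_{i_0}\ge1/4$.

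Steps have length $O(\gamma)$, so the hub stays away from its boundary between these indices. Thus $\nabla E(w_{i+1})\cdot\nu_i=O(\delta^2\|\nu_i\|)$. Any EG steps in this range are coarse. Summing (14) and using Lemma 5 gives
$$E_{i_1}-E_{i_0}\ge-\tfrac13\iota^4\delta\sum h_ir_i^2v_{N,i}-O(\delta^2)\Big(1+\sum h_i\Big).$$
If $\tilde v_N=-1$ somewhere in $[\tau_i,\tau_{i+1}]$, then $v_{N,i}\le-1/2$. Such a step contributes at least $h_i(\iota^4\delta/150-O(\delta^2))\ge0$. On the other steps, the $h_i$ sum to at most $1/\beta$. Hence $E_{i_1}\ge E_{i_0}-O(\delta)$.

But $E_{i_0}\ge1/32-O(\delta^2)$ and $E_{i_1}\le1/50+O(\delta^2)$, a contradiction.

**Part (ii).** By (6), $r_i\ge\zeta/100$ for all $i$. So $\sum_i\eta_i=\infty$ implies $\sum_ih_i=\infty$.

**Part (iii).** An IG run that stops has succeeded, so assume that the run is infinite. Eventually $v_{N,i}\ge1/2$. By (14) and the boundary inequality for $E$, there is $c_1>0$ such that
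$$E_{i+1}\le E_i-c_1\eta_ir_i^6+\tilde d_i(E)$$
for all large $i$. The terms $\tilde d_i(E)$ are nonpositive or form a convergent series. Therefore $E_i$ converges and $\sum_i\eta_ir_i^6<\infty$. Since $r^2/3\le E\le r^2$ and $\sum_i\eta_i=\infty$, we obtain $r_i\to0$.

By (6), an SG run succeeds, and an IG run cannot be infinite. For EG, (12) eventually gives $E_{i+1}\le(1-\eta^2/4)E_i$. The step lengths $O(\eta r_i)$ are then summable, and the omitted coordinates never move. So the iterates converge to a point with zero gap.

**Part (iv).** By (8), the driving velocity of $\tilde p$ is eventually $-\iota+O(\delta)\le-\iota/2$. By (ii), it follows that $p_i\le-1/2$ for all large $i$. Since $r_i\ge\zeta/100$, we then have
$$-\tfrac12a_ir_i^2\ge\iota\delta^2\zeta^2/40000.$$

Sum (10) with $\psi=\varphi$ and divide by $\sum\eta_i$. The left side tends to zero. By Lemma 5, the projection terms contribute $O(\delta^3)$ in the limit. The terms $d_i(\varphi)$ contribute $O(\sqrt\gamma)$. Lemma 4 therefore shows that the weighted means $\bar x_i$ satisfy
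$$\liminf_i\bar x_i\ge\iota\delta^2\zeta^2/40000-O(\delta^3)\ge15\gamma.$$
Applying (6) to the averaged policies completes the proof. ∎

## C Proofs from Section 5.1

**Proof of Proposition 1.** Cybenko (1989) proved that linear combinations of a continuous sigmoidal function composed with affine maps are dense in the continuous functions on a cube. Hence $\mathcal V$ is uniformly approximated by fields $C_1\mathcal P(C_2\xi+c_2)$ with rational coefficients, where $\mathcal P$ clips each coordinate to $[-1,1]$.

Fix a sufficiently accurate approximation, and consider the affine system
$$\dot\xi=C_1\chi,\qquad\dot\chi=K(C_2\xi+c_2-\chi),$$
with reflection in the cube. The speed of $\xi$ is bounded independently of $K$. Each coordinate of $\chi-\mathcal P(C_2\xi+c_2)$ therefore has absolute value at most $2e^{-Kt}+O(1/K)$. By (1), for large $K$ the $\xi$-component approximates the desired flow on $[0,T]$, uniformly over initial points.

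Write this affine system as $\dot\xi=J\xi+j_0$, where $\xi$ now includes $\chi$. Give a copy $\xi^+$ to the max-player and a copy $\xi^-$ to the min-player, and set
$$g=\big\langle\xi^+-\xi^-,\ \tfrac12J(\xi^++\xi^-)+j_0\big\rangle.$$
On the diagonal $\xi^+=\xi^-=\xi$, both velocities equal $J\xi+j_0$. Append a brake coordinate with constant velocity $-1$, started at $-1$. Start all copies and twins of $\xi$ at the same point.

By (1), the $\beta$-solutions converge uniformly on $[0,T]$ to the diagonal solution as $\beta\to0$. Their brake stays at $-1$ forever. Theorem 2 supplies the tracking bound, and parts (i) and (ii) give $\tau_i\to\infty$. ∎
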